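# PARETO OPTIMA AND COMPETITIVE EQUILIBRIA FOR GENERIC INCREASING UTILITY FUNCTIONS ON AN ORDER UNIT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study economies with finitely many agents in a Banach space ordered by a closed normal generating cone. The utility functions are increasing, quasiconcave (or concave) and uniformly continuous on bounded sets. Suppose that the vector of total resources is an interior point of the cone. We prove that for a generic profile of utility functions, in the sense of Baire category, every point of the utility frontier is attained by a unique allocation, and the Pareto set is norm compact. For the same profiles a competitive equilibrium exists under every distribution of the resources among the consumers. No compactness, impatience or regularity of the cone is assumed, so the results apply to $C(T)$ and $\ell_\infty$. Interiority is also necessary: without it, a generic profile admits no exchange equilibrium with a continuous price that gives the resources positive value.

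*Mathematics subject classification*: primary 49J27, 91B50; secondary 46B40, 90C29.
*Keywords and phrases*: increasing function, generic property, ordered Banach space, Pareto optimum, competitive equilibrium.

## 1. Introduction

Let $n$ agents share a positive element $\omega$ of an ordered Banach space $X$. Their efficient allocations are the solutions of the vector problem

$$(P_u)\qquad (u_1(x_1),\dots,u_n(x_n))\longrightarrow\max\quad\text{subject to}\quad x_i\ge 0,\quad x_1+\dots+x_n\le\omega,$$

where the utility functions $u_i$ are increasing and quasiconcave. If the interval $[0,\omega]$ is compact in a suitable topology in which the $u_i$ are upper semicontinuous, then the set of attainable utility levels is closed. Without such an assumption this set need not be closed, and a competitive equilibrium need not exist. In $C[0,1]$ both failures occur for two agents with linear utilities (Example 7.1).

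This is one of the basic obstacles in equilibrium theory with infinitely many commodities; see the survey by Mas-Colell and Zame [11]. Bewley [4] overcame it in $L_\infty$ by assuming Mackey continuity of preferences, which expresses impatience of the consumers. Araujo [2] showed that continuity in a finer topology does not even guarantee an individually rational Pareto optimum. Mas-Colell [10] made closedness of the set of attainable utility levels an explicit hypothesis of his existence theorem. It is now known as the *closedness hypothesis*.

In scalar optimization, compactness can often be replaced by genericity of the objective function [7, 8]. Motivated by utility and production functions, Rubinov and Zaslavski [14] carried this approach over to increasing functions, and Zaslavski [16] proved that the exceptional set is $\sigma$-porous. These results concern a single objective. The main theorem of [14] requires norm bounded monotone sequences to converge, which excludes $C[0,1]$ and $\ell_\infty$, and Example 8.1 of [14] shows that it fails in $C(T)$. Genericity of well-posed vector problems is discussed in [13]. The generic results of [3] on nonexistence of equilibria and of [15] on their determinacy vary the endowments and keep the preferences fixed.

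Here we show that *the closedness hypothesis holds generically in every Banach space with a closed normal cone, provided that $\omega$ is an interior point of the cone*. Genericity refers to the space of increasing quasiconcave (or concave) utilities that are uniformly continuous on bounded sets. In fact a generic problem $(P_u)$ is well posed in norm at all points of its utility frontier simultaneously. We deduce the existence of equilibria for every distribution of $\omega$, and also for economies with firms of bounded capacity in which the consumers' total endowment is interior. If $\omega$ is not interior, exchange equilibria generically fail to exist. Among Banach lattices, therefore, the spaces $C(T)$, which supply the counterexample in [14], are up to isomorphism exactly those in which equilibria can exist generically for these classes of utilities.

There are two difficulties. A perturbation of $u_i$ may depend on $x_i$ only, and it must preserve monotonicity and quasiconcavity. Moreover, one perturbation has to work for a continuum of problems, because the position of an equilibrium on the frontier is not known in advance. Applying a variational principle separately to each vector of welfare weights is therefore not enough.

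Our scheme is as follows. We choose finitely many prices which approximately support the whole frontier. From them and the one-sided gauge of [14] we build a normal cone $C$ containing the positive cone, in the spirit of Bishop–Phelps cones [5] and dilating cones [6]. Only then do we choose a finite-dimensional subspace $E$, and we evaluate each bundle through the elements of $E$ that it dominates with respect to $C$. The resulting perturbation has the following property.

**Property (E):** Every maximizing sequence, at every point of the utility frontier, converges in norm to an allocation in $E^n$.

The resource constraint converts one-sided estimates into norm estimates. This is why no convergence property of monotone sequences is needed.

## 2. Preliminaries

Throughout, $X$ is a real Banach space ordered by a closed convex cone $X_+$ which is normal and generating ($X=X_+-X_+$). We refer to [1] for standard facts on such cones. We fix $n\ge1$ and $\omega\in X_+\setminus\{0\}$, and put $B_R=\{x\in X_+:\|x\|\le R\}$. The space $X^n$ carries the maximum norm.

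A *profile* is an $n$-tuple $u=(u_1,\dots,u_n)$ of increasing quasiconcave functions $X_+\to\mathbb R$ which are uniformly continuous on bounded sets. Here *increasing* means that $x\le y$ implies $u_i(x)\le u_i(y)$. Such functions are bounded on bounded sets. Let $\mathscr M$ be either the set of all profiles or the set of all profiles of concave functions. All the results hold for both choices. We give $\mathscr M$ the topology defined by the pseudometrics
$$|u-u'|_R=\max_i\sup_{x\in B_R}|u_i(x)-u_i'(x)|,\qquad R>0 .$$
It is completely metrizable.

The set of *allocations* is
$$F(\omega)=\Big\{x\in X_+^n:\sum_i x_i\le\omega\Big\}.$$
For $x\in X_+^n$ write $u(x)=(u_1(x_1),\dots,u_n(x_n))$. For $v,v'\in\mathbb R^n$ write $v\gg v'$ if $v_i>v'_i$ for all $i$. The set of *attainable utility levels* is
$$U(u,\omega)=\{v\in\mathbb R^n: v\le u(x)\text{ for some }x\in F(\omega)\},$$
and its boundary is the *utility frontier*. An allocation $x$ is *Pareto optimal* if no allocation $y$ satisfies $u(y)\ge u(x)$ and $u(y)\ne u(x)$. The set of Pareto optimal allocations is denoted by $P(u,\omega)$.

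**DEFINITION 2.1.** A vector $v\in\mathbb R^n$ is *improvable* for $(u,\omega)$ if $u(x)\gg v$ for some $x\in F(\omega)$, and *unimprovable* otherwise. A sequence $(x^k)$ in $F(\omega)$ is *$v$-maximizing* if $\liminf_k u_i(x_i^k)\ge v_i$ for every $i$. The pair $(u,\omega)$ is *well posed* if, for every unimprovable $v$, every $v$-maximizing sequence converges in norm.

**REMARK 2.1.** Let $(u,\omega)$ be well posed and let $v$ be unimprovable. At most one allocation satisfies $u(x)\ge v$, since two of them would give an alternating $v$-maximizing sequence. A point of the utility frontier is unimprovable and has a maximizing sequence, so it is attained. Thus $U(u,\omega)$ is closed. By uniqueness, an allocation $x$ is Pareto optimal if and only if $u(x)$ is unimprovable.

Our perturbations start from profiles with the following property.

**Property (L):** There are a positive continuous linear functional $\varphi$ with $\varphi(\omega)=1$ and numbers $a,L>0$ such that, for all $i$ and all $x,z\in X_+$,
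$$|u_i(x)-u_i(z)|\le L\|x-z\|,\tag{1}$$
$$u_i(x+z)\ge u_i(x)+a\varphi(z),\tag{2}$$
$$u_i(x)\le u_i(0)+L\varphi(x).\tag{3}$$

**PROPOSITION 2.1.** *The profiles with property* (L) *are dense in $\mathscr M$.*

PROOF. Fix $u\in\mathscr M$ and $R,\gamma>0$. We may assume that $u(0)=0$. The set $\{x\in X_+:u_i(x)\ge\gamma\}$ is closed, convex, stable under addition of $X_+$, and does not contain $0$. Hence some positive continuous functional is at least $1$ on it. Since $-\omega\notin X_+$, some positive continuous functional is positive at $\omega$. Adding these $n+1$ functionals and normalizing, we get a positive $\varphi$ with $\varphi(\omega)=1$ and a number $t>0$ such that
$$x\in X_+,\ \varphi(x)<t\quad\Longrightarrow\quad u_i(x)<\gamma\ \text{ for all } i.\tag{4}$$

Let $f=u_i$. We first construct a Lipschitz function $\hat f$ of the required class which satisfies (2) for some $a>0$, and such that $|\hat f-f|\le2\gamma$ on $B_R$.

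In the concave case $f(y)\le M(1+\|y\|)$ on $X_+$ for some $M$. For $l>M$ the usual regularization
$$f_l(x)=\sup_{y\in X_+}\big(f(y)-l\|x-y\|\big)$$
is concave, increasing and $l$-Lipschitz. If $x\in B_R$, only points with $\|x-y\|\le M(1+R)/(l-M)$ matter in the supremum. Hence $f_l\to f$ uniformly on $B_R$. Take $\hat f=f_l+a\varphi$ with $l$ large and $a$ small.

In the quasiconcave case choose an integer $N$ with $f<N\gamma$ on $B_R$. Choose $r>0$ such that $|f(x)-f(y)|\le\gamma$ whenever $x\in B_R$, $y\in X_+$ and $\|x-y\|\le2r$. Choose $\alpha>0$ with $\alpha\varphi\le r$ on $B_R$. For $1\le k\le N+1$ let $d_k$ be the distance to $\{f\ge k\gamma\}$, with $d_k\equiv2r$ if this set is empty. The functions $b_k=\alpha\varphi-d_k$ are concave and Lipschitz, and $b_k(x+z)\ge b_k(x)+\alpha\varphi(z)$ for $z\ge0$. Take $\xi>0$ with $\xi|b_k|\le\gamma$ on $B_R$ for all $k$, and put
$$\hat f=\min_{1\le k\le N+1}\Big(k\gamma+\xi b_k+\frac{N\gamma}{r}\max(b_k+r,0)\Big).$$
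Each term is a Lipschitz function of $b_k$ with slope at least $\xi$. So $\hat f$ is Lipschitz and quasiconcave, and it satisfies (2) with $a=\xi\alpha$.

Let $x\in B_R$. If $f(x)\ge k\gamma$, then $b_k(x)\ge0$ and the $k$th term is at least $N\gamma>f(x)$. If $f(x)<k\gamma$, that term is at least $f(x)-\gamma$. For the index $k$ with $(k-2)\gamma\le f(x)<(k-1)\gamma$ we have $d_k(x)\ge2r$, so the $k$th term is at most $k\gamma\le f(x)+2\gamma$. Thus $|\hat f-f|\le2\gamma$ on $B_R$.

In both cases put $\tilde u_i=\min(\hat f,\hat f(0)+L'\varphi)$ with $L'\ge a$ large. If $x\in B_R$ and $\varphi(x)\ge t$, then $\tilde u_i(x)=\hat f(x)$. If $x\in B_R$ and $\varphi(x)<t$, then (4) gives $f(x)-3\gamma\le\hat f(0)\le\tilde u_i(x)\le f(x)+2\gamma$. Hence $|\tilde u-u|_R\le3\gamma$, and $\tilde u$ has property (L). □

Whenever $\omega\in\operatorname{int}X_+$, we use the equivalent norm
$$\|x\|=\max(\lambda(x),\lambda(-x)),\qquad\text{where }\ \lambda(x)=\min\{t\ge0:x\le t\omega\}.$$
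The function $\lambda$ is sublinear and increasing. For $X=C(T)$ and $\omega=\mathbf 1$ it is the function $\lambda^+$ of [14]. We denote by $S$ the set of positive linear functionals $p$ with $p(\omega)=1$. They have norm one, and $S$ is weak\* compact.

**PROPOSITION 2.2.** *Let $\omega\in\operatorname{int}X_+$, let $A\subset X_+$ be nonempty and convex, and let $\tau=\inf_{w\in A}\|w\|>0$. Then some $q\in S$ satisfies $q\ge\tau$ on $A$.*

PROOF. Separate $A$ from the open convex set $\{\lambda<\tau\}$ by a nonzero functional $q$ which is larger on $A$. This open set contains $-X_+$, so $q$ is positive and can be normalized to lie in $S$. It also contains $t\omega$ for every $t<\tau$. □

## 3. The main results

**THEOREM 3.1.** *Let $\omega\in\operatorname{int}X_+$. There is a dense $G_\delta$ set $\mathscr H\subset\mathscr M$ such that every $u\in\mathscr H$ has the following properties:*

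(1) *the pair $(u,\omega)$ is well posed; in particular, $U(u,\omega)$ is closed, and for every $v$ on the utility frontier exactly one allocation $x$ satisfies $u(x)\ge v$;*

(2) *the set $P(u,\omega)$ is norm compact and homeomorphic to the simplex of dimension $n-1$;*

(3) *for every $\varepsilon>0$ there are $\delta>0$ and a neighborhood $V$ of $(u,\omega)$ in $\mathscr M\times\operatorname{int}X_+$ with this property: if $(u',\omega')\in V$, $x\in F(\omega')$ and $u'(x)+(\delta,\dots,\delta)$ is unimprovable for $(u',\omega')$, then $\operatorname{dist}(x,P(u,\omega))<\varepsilon$.*

To treat equilibria, we allow some agents to be firms. A *market with resources $\omega$* consists of:

- a nonempty set $I\subset\{1,\dots,n\}$ of consumers, whose complement $J$ is the set of firms;
- vectors $\omega_1,\dots,\omega_n\in X_+$ with sum $\omega$;
- shares $\theta_{ij}\ge0$ for $i\in I$, $j\in J$, with $\sum_{i\in I}\theta_{ij}=1$.

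If $J=\emptyset$, we speak of an *exchange market*. For a consumer, $\omega_i$ is the endowment. For a firm, $\omega_j$ is a capacity bound and $u_j$ is a transformation function, which defines the production set
$$Y_j=\{\omega_j-z: z\in X_+,\ u_j(z)\ge u_j(\omega_j)\}.$$
Every closed convex set $Y$ with $-X_+\subset Y\subset\omega_j-X_+$ has this form: take $u_j(z)=-\operatorname{dist}(\omega_j-z,Y)$.

**DEFINITION 3.1.** An *equilibrium* consists of a continuous linear functional $p$ with $p(\omega)=1$, bundles $x_i\in X_+$ $(i\in I)$ and plans $y_j\in Y_j$ $(j\in J)$ such that:

(a) $\sum_{i\in I}x_i=\sum_{i\in I}\omega_i+\sum_{j\in J}y_j$;

(b) $y_j$ maximizes $p$ on $Y_j$;

(c) $x_i$ maximizes $u_i$ on $\{z\in X_+:p(z)\le w_i\}$, where $w_i=p(\omega_i)+\sum_{j\in J}\theta_{ij}p(y_j)$.

**THEOREM 3.2.** *Let $\omega\in\operatorname{int}X_+$. The set $\mathscr H$ can be chosen so that, for every $u\in\mathscr H$, every market with resources $\omega$ and $\sum_{i\in I}\omega_i\in\operatorname{int}X_+$ has an equilibrium with a positive price. In particular this holds for every exchange market with resources $\omega$.*

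The individual endowments need not be interior points, and $\mathscr H$ does not depend on them.

**THEOREM 3.3.** *Let $\omega\notin\operatorname{int}X_+$. There is a dense $G_\delta$ set of profiles in $\mathscr M$ for which no exchange market with resources $\omega$ has an equilibrium.*

**COROLLARY 3.1.** *For any exchange market with resources $\omega$, the set of profiles admitting an equilibrium is residual in $\mathscr M$ if $\omega\in\operatorname{int}X_+$, and is of the first category otherwise.*

The main step is the perturbation constructed in the next section.

## 4. Construction of the perturbation

In Sections 4–6 we assume that $\omega\in\operatorname{int}X_+$.

**PROPOSITION 4.1.** *The profiles $\bar u$ for which $(\bar u,\omega)$ is well posed and $P(\bar u,\omega)$ lies in a finite-dimensional subspace of $X^n$ are dense in $\mathscr M$.*

By Proposition 2.1 it suffices to approximate a profile $u$ with property (L). After subtracting constants and dividing by $L$, we may assume that $u(0)=0$ and $L=1$. Then $0\le u_i\le\varphi$ and $a\le1$. Fix $R\ge1$ and $0<\gamma<1$. We shall construct $\bar u$ with $|\bar u-u|_R\le2\gamma$. Put
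$$c=\frac{a\gamma}{4n},\quad \eta=\frac{\gamma}{R},\quad \sigma=\frac{\eta c}{4(R+1)},\quad \beta=\frac{\sigma}{10n},\quad \delta=\frac{\sigma\beta}{2},\quad \kappa=\frac{\sigma\beta}{2n},\tag{5}$$
and let
$$D=\{x\in B_R:\varphi(x)\ge\gamma\},\qquad \Gamma_\varepsilon=\{y\in X: y\ge\varepsilon\|y\|\omega\}\quad(0<\varepsilon\le1).$$
Each $\Gamma_\varepsilon$ is a closed convex subcone of $X_+$ containing $\omega$, and $\Gamma_\sigma\subset\Gamma_\beta$.

**LEMMA 4.1.** *There are a finite set $F_0\subset F(\omega)\cap\Gamma_\sigma^n$ and a nonempty finite set $Q\subset S$ such that $q\ge c$ on $D$ for all $q\in Q$, and every $y\in\Gamma_\sigma^n$ satisfies at least one of the following conditions:*

(i) *$u(x)\gg u(y)$ for some $x\in F_0$;*

(ii) *$q(\omega-\sum_iy_i)<\delta$ for some $q\in Q$.*

PROOF. Fix $v\in[0,1]^n$ and let
$$A=\Big\{\sum_iz_i: z\in\Gamma_\sigma^n,\ u(z)\gg v\Big\},\qquad\tau=\inf_{w\in A}\|w\|.$$
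The set $A$ is convex, and it is nonempty by (2). If $\tau<1$, there is $x\in F(\omega)\cap\Gamma_\sigma^n$ with $u(x)\gg v$. This $x$ gives (i) whenever $u(y)$ is close enough to $v$.

If $\tau\ge1$, take $q\in S$ with $q\ge\tau$ on $A$. Let $y\in\Gamma_\sigma^n$ satisfy $|u_i(y_i)-v_i|<a\delta/(2n)$ for all $i$. By (2), $u_i(y_i+\frac{\delta}{2n}\omega)>v_i$. Hence $q(\sum_iy_i)+\delta/2\ge1$, which gives (ii).

We check that $q\ge c$ on $D$. Let $x\in D$. Then $x+c\omega\in\Gamma_\sigma$, because $\sigma(R+1)\le c$. Take $z\in\Gamma_\sigma^n$ with $u(z)\gg v$, put $w=\sum_iz_i$, and define
$$z_i'=\Big(1-\frac{2c}{\|w\|}\Big)z_i+\frac{x+c\omega}{n}\in\Gamma_\sigma .$$
Since $\|z_i\|\le\|w\|$, inequalities (1) and (2) give $u_i(z_i')\ge u_i(z_i)-2c+a\gamma/n>v_i$. Therefore
$$\tau\le q\Big(\sum_iz_i'\Big)\le\|w\|-2c+q(x)+c .$$
Letting $\|w\|\to\tau$, we obtain $q(x)\ge c$.

Cover $[0,1]^n$ by finitely many of the neighborhoods just found, and collect the corresponding allocations in $F_0$ and functionals in $Q$. Add $\varphi$ to $Q$, which is allowed since $\varphi\ge\gamma\ge c$ on $D$. If $u(y)\notin[0,1]^n$, then $\varphi(y_i)\ge u_i(y_i)>1$ for some $i$, and (ii) holds with $q=\varphi$. □

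Define
$$C=\{x\in X: q(x)\ge\sigma\lambda(-x)\text{ for all }q\in Q\}.\tag{6}$$
This is a closed convex cone containing $X_+$. We write $y\preceq x$ if $x-y\in C$. If $x,x'\in C$, then $\lambda(-x)$ and $\lambda(-x')$ are both at most $\|x+x'\|/\sigma$, and $\lambda(x)\le\|x+x'\|+\lambda(-x')$. Hence
$$\|x\|\le\frac2\sigma\|x+x'\|\qquad(x,x'\in C).\tag{7}$$
In particular $C\cap(-C)=\{0\}$.

**LEMMA 4.2.** *There is a finite set $Y\subset\Gamma_\sigma$ such that for every $x\in B_R$ some $y\in Y$ satisfies $y\preceq x$ and $u_i(y)\ge u_i(x)-2\gamma$ for all $i$.*

PROOF. If $x\notin D$, then $u_i(x)<\gamma$ and we take $y=0$. The finitely many functions $q\in Q$ and $u_1,\dots,u_n$ are bounded on $D$. So there is a finite set $D'\subset D$ such that every $x\in D$ has a point $x'\in D'$ with
$$|q(x-x')|\le\eta c/4\quad(q\in Q),\qquad|u_i(x)-u_i(x')|\le\gamma\quad(1\le i\le n).$$
Put $y=(1-\eta)x'+(\eta c/4)\omega$. Then $\sigma\|y\|\le\sigma(R+1)=\eta c/4$, so $y\in\Gamma_\sigma$. Also $u_i(y)\ge u_i(x')-\eta R\ge u_i(x)-2\gamma$. Finally, for $q\in Q$,
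$$q(x-y)=q(x-x')+\eta q(x')-\eta c/4\ge\eta c/2\ge\sigma\|y\|\ge\sigma\lambda(y-x).\qquad\square$$

Let $E$ be the linear span of $\omega$, of $Y$, and of the components of the allocations in $F_0$. It is finite-dimensional. Put $K_\varepsilon=\Gamma_\varepsilon\cap E$. For a Lipschitz function $f$ on $K_\varepsilon$ define
$$(T_\varepsilon f)(x)=\max\{f(y):y\in K_\varepsilon,\ y\preceq x\},\qquad x\in X_+ .$$
The maximum exists: the set of admissible $y$ contains $0$ and is compact by (7).

**LEMMA 4.3.** *The function $T_\varepsilon f$ is Lipschitz and increasing with respect to $\preceq$. It is quasiconcave (concave) if $f$ is.*

PROOF. Monotonicity is clear, and the last assertion follows from convexity of $K_\varepsilon$ and $C$. Let $x\in X_+$, $t>0$, $y\in K_\varepsilon$ and $y\preceq x+t\omega$. If $\varepsilon\|y\|<t$, put $y'=0$. Otherwise put $y'=(1-t/(\varepsilon\|y\|))y$, so that $y'\le y-t\omega$. In both cases $y'\in K_\varepsilon$, $y'\preceq x$ and $\|y-y'\|\le t/\varepsilon$. Thus
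$$(T_\varepsilon f)(x+t\omega)\le(T_\varepsilon f)(x)+\operatorname{Lip}(f)\,t/\varepsilon .$$
Since $x'\le x+\|x'-x\|\omega$ for every $x'\in X_+$, the function is Lipschitz. □

The cone $C\cap E$ is closed and pointed. Hence $E^*$ has a basis $p_1,\dots,p_m$ of functionals which are nonnegative on it. The function
$$h(z)=\frac1m\sum_{l=1}^m\big(1-e^{-p_l(z)}\big),\qquad z\in K_\beta,$$
takes values in $[0,1]$. It is Lipschitz, strictly concave, and strictly increasing with respect to $\preceq$. We now define the perturbation in three steps:
$$g_i=T_\sigma u_i,\qquad f_i(z)=g_i\big(z+\kappa h(z)\omega\big)\quad(z\in K_\beta),\qquad \bar u_i=\min(u_i+\gamma,\ T_\beta f_i).\tag{8}$$

By (2), $g_i(x+t\omega)\ge g_i(x)+at$ for $t\ge0$. Together with Lemma 4.3 and the properties of $h$, this shows that $f_i$ is Lipschitz and quasiconcave, and concave if $u_i$ is. It also shows that for distinct $z,z'\in K_\beta$
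$$z\preceq z'\ \Longrightarrow\ f_i(z)<f_i(z'),\tag{9}$$
$$f_i\Big(\frac{z+z'}2\Big)>\min(f_i(z),f_i(z')).\tag{10}$$
A second application of Lemma 4.3 gives $\bar u\in\mathscr M$.

If $y\in K_\sigma$ and $y\preceq x$, then $(T_\beta f_i)(x)\ge f_i(y)\ge g_i(y)\ge u_i(y)$. Using Lemma 4.2, we conclude that
$$|\bar u-u|_R\le2\gamma,\qquad \bar u_i\ge u_i\ \text{ on }K_\sigma .\tag{11}$$

Let $v$ be unimprovable for $(\bar u,\omega)$, and consider the convex set
$$Z=\Big\{z\in K_\beta^n:\ \sum_iz_i\preceq\omega,\ \ f_i(z_i)\ge v_i\text{ for all }i\Big\}.$$

**LEMMA 4.4.** *Every $z\in Z$ satisfies $\sum_iz_i=\omega$, and $Z$ has at most one element.*

PROOF. Let $z\in Z$ and put $d_0=\omega-\sum_iz_i\in C$. By (8) there are $y_i\in K_\sigma$ with
$$u_i(y_i)=f_i(z_i)\ge v_i,\qquad d_i:=z_i+\kappa h(z_i)\omega-y_i\in C .$$
Apply Lemma 4.1 to $y$. In case (i), (11) would give an allocation $x\in F_0$ with $\bar u(x)\ge u(x)\gg v$, which is impossible. So $q(\omega-\sum_iy_i)<\delta$ for some $q\in Q$. By (6) and (5),
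$$\sigma\sum_{i=0}^n\lambda(-d_i)\le q\Big(\sum_{i=0}^nd_i\Big)\le q\Big(\omega-\sum_{i=1}^ny_i\Big)+n\kappa<\sigma\beta .$$
Thus every $d_i$ is at least $-\beta\omega$. Since $\kappa\le\beta$, we obtain
$$d_0\ge-\beta\omega,\qquad z_i\ge y_i-2\beta\omega\quad(1\le i\le n).\tag{12}$$
Also $q(\sum_iy_i)>1/2$, so $\|y_j\|\ge1/(2n)$ for some $j$. As $y_j\in\Gamma_\sigma$, it follows that
$$y_j\ge5\beta\omega.\tag{13}$$

Suppose that $d_0\ne0$. For $0\le t\le\beta/n$ put
$$x_j^t=z_j+d_0-(n-1)t\omega,\qquad x_i^t=z_i+t\omega\quad(i\ne j).$$
These vectors lie in $E$ and have sum $\omega$. By (12), $x_i^t\ge y_i-4\beta\omega$ for all $i$. For $i\ne j$ we have $x_i^t\in K_\beta$. By (13), $\beta\omega\le x_j^t\le\omega$, so $x_j^t\in K_\beta$ as well. Hence $x^t$ is an allocation. Since $4\beta<\gamma$,
$$u_i(x_i^t)+\gamma\ge u_i(y_i)-4\beta+\gamma>v_i\qquad\text{for all }i.$$
By (9), $f_j(x_j^0)>v_j$, and $f_i(x_i^t)>v_i$ for $i\ne j$ and $t>0$. Now $f_j$ is continuous and $T_\beta f_i\ge f_i$ on $K_\beta$. Therefore $\bar u(x^t)\gg v$ for small $t>0$, a contradiction. This proves that $d_0=0$.

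Suppose that $Z$ has two distinct elements, and let $z\in Z$ be their midpoint. Choose a coordinate $i$ in which they differ. Then $z_i\ne0$, and $f_i(z_i)>v_i$ by (10). Replacing $z_i$ by $(1-t)z_i$ with small $t>0$ gives an element of $Z$ whose sum is not $\omega$. This contradicts the first assertion. □

PROOF (of Proposition 4.1). Let $(x^k)$ be $v$-maximizing for $\bar u$. By (8) there are $z_i^k\in K_\beta$ with $z_i^k\preceq x_i^k$ and $f_i(z_i^k)\ge\bar u_i(x_i^k)$. Since $\sum_iz_i^k\preceq\omega$, the sequence $(z^k)$ is bounded in $E^n$ by (7). All its cluster points belong to $Z$. By Lemma 4.4 it converges to a point $z$ with $\sum_iz_i=\omega$. Now
$$\Big(\omega-\sum_ix_i^k\Big)+\sum_i\big(x_i^k-z_i^k\big)=\omega-\sum_iz_i^k\longrightarrow0,$$
and all $n+1$ terms on the left belong to $C$. By (7), $x_i^k-z_i^k\to0$, so $x^k\to z\in E^n$. Thus $(\bar u,\omega)$ is well posed. Taking constant sequences shows that $P(\bar u,\omega)\subset E^n$. In view of (11), the proof is complete. □

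## 5. Proof of Theorem 3.1

**LEMMA 5.1.** *Let $(u,\omega)$ be well posed and let $(u^k,\omega^k)\to(u,\omega)$ in $\mathscr M\times\operatorname{int}X_+$. Let $v^k$ be unimprovable for $(u^k,\omega^k)$ and let $v^k\to v$. Suppose that $x^k\in F(\omega^k)$ and $\liminf_ku_i^k(x_i^k)\ge v_i$ for all $i$. Then $v$ is unimprovable for $(u,\omega)$, and $(x^k)$ converges to the unique $x\in F(\omega)$ with $u(x)\ge v$. This $x$ belongs to $P(u,\omega)$.*

PROOF. For large $k$ the numbers $t_k=1-\|\omega^k-\omega\|$ are positive and satisfy $t_k\omega\le\omega^k$ and $t_k\omega^k\le\omega$. If $y\in F(\omega)$ and $u(y)\gg v$, then $t_ky\in F(\omega^k)$ and $u^k(t_ky)\gg v^k$ for large $k$. This is impossible, so $v$ is unimprovable.

The allocations $t_kx^k\in F(\omega)$ form a $v$-maximizing sequence for $u$, by uniform convergence and uniform continuity on bounded sets. Hence they converge, and so does $(x^k)$. The remaining assertions follow from Remark 2.1. □

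**PROPOSITION 5.1.** *The set $\mathscr W$ of well-posed pairs is a $G_\delta$ subset of $\mathscr M\times\operatorname{int}X_+$.*

PROOF. Let $\mathscr O_l$ consist of the pairs $(u,\omega)$ for which there is $\delta>0$ such that, for every unimprovable $v$, the set
$$\{x\in F(\omega):u_i(x_i)\ge v_i-\delta\text{ for all }i\}$$
is empty or has diameter at most $1/l$. Since $X$ is complete, $\bigcap_l\mathscr O_l\subset\mathscr W$. It remains to show that $\mathscr W\subset\operatorname{int}\mathscr O_l$ for each $l$.

Suppose that a well-posed pair is the limit of pairs $(u^k,\omega^k)\notin\mathscr O_l$. Then there are unimprovable vectors $v^k$ and allocations $x^k,y^k\in F(\omega^k)$ with
$$\|x^k-y^k\|>1/l,\qquad \min\big(u_i^k(x_i^k),u_i^k(y_i^k)\big)\ge v_i^k-1/k .$$
These properties persist when $v_i^k$ is replaced by $\max(v_i^k,u_i^k(0))$. The sequence $(v^k)$ is then bounded, and we may assume that it converges. By Lemma 5.1, $(x^k)$ and $(y^k)$ have the same limit, a contradiction. □

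We also need a nonsatiation property.

**Property (N):** For all $i$ and all $y,z\in X_+$, the inequality $u_i(y+z)>u_i(y)$ holds whenever $z\in\operatorname{int}X_+$, and also whenever $u_j(z)>u_j(0)$ for some $j$.

**PROPOSITION 5.2.** *All profiles in some dense $G_\delta$ set $\mathscr N\subset\mathscr M$ have property* (N).

PROOF. Let $\mathscr N_k$ be the set of profiles $u'$ such that $u_i'(y+z)>u_i'(y)$ for all $i$ and all $y,z\in B_k$ for which either $z=\omega/k$, or $u_j'(z)\ge u_j'(0)+1/k$ for some $j$. Every profile in $\bigcap_k\mathscr N_k$ has property (N).

Let $u$ have property (L), and let $|u'-u|_{2k}<\zeta\le1/(4k)$. By (3), each $z$ as above satisfies $\varphi(z)\ge\min(1/k,1/(2kL))$. By (2),
$$u_i'(y+z)-u_i'(y)\ge a\varphi(z)-2\zeta,$$
which is positive if $\zeta$ is small. So $\operatorname{int}\mathscr N_k$ is dense by Proposition 2.1. Take $\mathscr N=\bigcap_k\operatorname{int}\mathscr N_k$. □

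Put
$$\mathscr H=\{u\in\mathscr N:(u,\omega)\in\mathscr W\}.\tag{14}$$
By Propositions 4.1, 5.1 and 5.2 this is a dense $G_\delta$ set. For a nonempty set $I\subset\{1,\dots,n\}$, let $\Delta_I$ be the simplex of probability vectors in $\mathbb R^n$ supported on $I$.

**LEMMA 5.2.** *Let $u\in\mathscr H$ and $u(0)=0$. Let $v^0\ge0$ be an improvable vector which vanishes on $I$. Then there is a homeomorphism $s\mapsto x(s)$ of $\Delta_I$ onto*
$$P_0=\{x\in P(u,\omega):u_j(x_j)=v_j^0\text{ for }j\notin I\}$$
*such that $\sum_{i=1}^nx_i(s)=\omega$, and $x_i(s)=0$ whenever $i\in I$ and $s_i=0$.*

PROOF. Every sequence in $P_0$ has a subsequence along which the utility vectors converge. By Lemma 5.1, $P_0$ is therefore compact.

For $s\in\Delta_I$ let $t(s)$ be the largest $t$ with $v^0+ts\in U(u,\omega)$. It exists because $U(u,\omega)$ is closed and bounded above, and it is positive because $v^0$ is improvable. The vector $v(s)=v^0+t(s)s\ge0$ lies on the utility frontier. Let $x(s)$ be the unique allocation with $u(x(s))\ge v(s)$.

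Uniqueness has three consequences:

- $\sum_ix_i(s)=\omega$, since a remainder could be added to $x_1(s)$.
- $x_i(s)=0$ if $v_i(s)=0$, since $x_i(s)$ could be replaced by $0$.
- $u(x(s))=v(s)$, since a bundle with $u_i(x_i(s))>v_i(s)$ is nonzero and could be slightly reduced.

In particular $x(s)\in P_0$.

Conversely, let $x\in P_0$. Since $u(x)\ne v^0$, we can write $u(x)=v^0+ts$ with unique $t>0$ and $s\in\Delta_I$, and $s$ depends continuously on $x$. We have $t\le t(s)$, so $u(x(s))\ge u(x)$, and hence $x=x(s)$ by Remark 2.1. Thus $x\mapsto s$ is a continuous bijection of the compact set $P_0$ onto $\Delta_I$. □

PROOF (of Theorem 3.1). Assertion (1) follows from (14) and Remark 2.1. For (2), subtract $u(0)$ and apply Lemma 5.2 with $I=\{1,\dots,n\}$ and $v^0=0$, which is improvable by (N).

If (3) fails for some $\varepsilon$, there are $(u^k,\omega^k)\to(u,\omega)$ and $x^k\in F(\omega^k)$ such that $\operatorname{dist}(x^k,P(u,\omega))\ge\varepsilon$ and the vectors $v^k=u^k(x^k)+(1/k,\dots,1/k)$ are unimprovable for $(u^k,\omega^k)$. These vectors are bounded. Along a convergent subsequence, Lemma 5.1 gives a contradiction. □

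## 6. The existence of an equilibrium

We use the method of Negishi [12], in the form given to it in infinite dimensions by Magill [9] and Mas-Colell [10]. Theorem 3.1 supplies the compactness that this method requires.

PROOF (of Theorem 3.2). Let $u\in\mathscr H$, and assume without loss of generality that $u(0)=0$. Fix a market as in the theorem. Put $v_i^0=0$ for $i\in I$ and $v_j^0=u_j(\omega_j)$ for $j\in J$. This vector is improvable by (N): give $\omega_j$ to each firm $j$, and divide the interior vector $\sum_{i\in I}\omega_i$ equally among all $n$ agents. Let $x(s)$ be given by Lemma 5.2.

Let $\Pi(s)$ be the set of $p\in S$ such that, for $1\le i\le n$ and $z\in X_+$,
$$u_i(z)>u_i(x_i(s))\ \Longrightarrow\ p(z)\ge p(x_i(s)).\tag{15}$$
This set is convex. To see that it is nonempty, consider
$$A=\Big\{\sum_iz_i:z\in X_+^n,\ u(z)\gg u(x(s))\Big\}.$$
The set $A$ is convex, and it is nonempty by (N). Its elements have norm greater than $1$, since $x(s)$ is Pareto optimal. Proposition 2.2 gives $p\in S$ with $p\ge1$ on $A$. Take $z_i=z$ and $z_l=x_l(s)+t\omega$ for $l\ne i$, and let $t\downarrow0$. Since $\sum_lx_l(s)=\omega$, we obtain (15).

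The map $x(\cdot)$ is norm continuous. Hence $(s,p)\mapsto p(x_i(s))$ is continuous when $S$ has the weak\* topology, and the graph of $\Pi$ is compact.

By (N), implication (15) remains true when its hypothesis is weakened to $u_i(z)\ge u_i(x_i(s))$. Therefore, for $j\in J$ and $p\in\Pi(s)$, the plan $y_j(s)=\omega_j-x_j(s)$ maximizes $p$ on $Y_j$. In particular $p(y_j(s))\ge0$. For $i\in I$ put
$$e_i(s,p)=p(\omega_i)+\sum_{j\in J}\theta_{ij}\,p(y_j(s))-p(x_i(s)).$$
Then $\sum_{i\in I}e_i(s,p)=0$, and $e_i(s,p)\ge0$ if $s_i=0$.

The correspondence $\Phi(s)=\{e(s,p):p\in\Pi(s)\}$ has nonempty convex values and a compact graph. Its values lie in some cube $W\subset\mathbb R^I$. By Kakutani's theorem, the correspondence
$$(s,e)\longmapsto\Big(\operatorname*{argmax}_{s'\in\Delta_I}\sum_{i\in I}s_i'e_i\Big)\times\Phi(s)$$
has a fixed point $(s,e)\in\Delta_I\times W$. If $s_i>0$, then $e_i=\max_le_l\ge0$. If $s_i=0$, then $e_i\ge0$ as well. Since the sum is zero, $e=0$. Thus some $p\in\Pi(s)$ satisfies $p(x_i(s))=w_i$ for all $i\in I$. Conditions (a) and (b) of Definition 3.1 hold, and it remains to check (c).

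Suppose that $z\in X_+$, $p(z)\le w_i$ and $u_i(z)>u_i(x_i(s))$. If $w_i>0$, then $(1-t)z$ violates (15) for small $t>0$. So (c) holds for every consumer with positive wealth. There is such a consumer $l$, because $\sum_{i\in I}\omega_i$ is an interior point.

If $w_i=0$, then $p(z)=0$ and $u_i(z)>u_i(0)$. By (N), consumer $l$ strictly prefers $x_l(s)+z$ to $x_l(s)$, and the two bundles cost the same. This contradicts (c) for $l$. □

**REMARK 6.1.** The conclusions of Theorems 3.1 and 3.2 were derived from well-posedness and property (N) alone, and (N) does not depend on $\omega$. If $X$ is separable, intersect the sets (14) over a countable dense set of interior points $\omega$. By Proposition 5.1, each profile in the resulting dense $G_\delta$ set satisfies these conclusions for all $\omega$ in a dense $G_\delta$ subset of $\operatorname{int}X_+$, which depends on the profile.

## 7. Examples

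**EXAMPLE 7.1.** The exceptional set in Theorems 3.1 and 3.2 need not be empty. The following example is of a familiar type. Let $X=C[0,1]$, $\omega=\mathbf 1$ and
$$u_1(x)=\int_0^1t\,x(t)\,dt,\qquad u_2(x)=\int_0^1(1-t)\,x(t)\,dt .$$
For $0<\theta<1$, a maximizer of $\theta u_1(x_1)+(1-\theta)u_2(x_2)$ on $F(\omega)$ would have $x_1=0$ on $[0,1-\theta)$ and $x_1=1$ on $(1-\theta,1]$. No continuous function does this. Hence the convex set $U(u,\omega)$ is not closed, and an allocation with an unimprovable utility vector gives everything to one agent. An equilibrium allocation has an unimprovable utility vector and is at least as good for each consumer as the endowment. So there is no equilibrium for $\omega_1=\omega_2=\frac12\mathbf 1$.

**EXAMPLE 7.2.** Let $X=\ell_\infty$ and $\omega=\mathbf 1$, and let $z^k$ be the indicator of $\{k,k+1,\dots\}$. Mackey continuity of $u_1$ implies
$$\lim_ku_1(z^k)=u_1(0).\tag{16}$$
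Condition (16) defines a closed subset of $\mathscr M$. Let $u$ have property (L) and let $\Lambda$ be a Banach limit. For every $\gamma>0$, the function $x\mapsto u_1(x+\gamma\Lambda(x)\mathbf 1)$ violates (16), by (2). Thus the impatient profiles covered by Bewley's theorem form a nowhere dense subset of $\mathscr M$. By Theorem 3.2, the profiles without an equilibrium are nevertheless of the first category. The prices obtained here belong to $\ell_\infty^*$, and we do not claim that they lie in $\ell_1$.

**EXAMPLE 7.3.** No lattice operations in $X$ were used. Theorems 3.1 and 3.2 therefore apply to the self-adjoint part of any unital $C^*$-algebra, with $\omega$ positive and invertible. They also apply to the space of continuous affine functions on any compact convex set, with $\omega$ strictly positive.

## 8. The case of noninterior resources

We return to the original norm of $X$. The obstruction in this section is the absence of supporting prices. It is the phenomenon that led to the properness condition in [10] and to the nonexistence theorem for generic endowments in [3].

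PROOF (of Theorem 3.3). Let $\mathscr B_N$ be the set of profiles for which some exchange market with resources $\omega$ has an equilibrium with $\|p\|\le N$. It suffices to prove that each $\mathscr B_N$ is nowhere dense. Let $u$ have property (L) and let $0<\gamma<1$.

There is $z\in X_+$ with
$$\|z\|\le\frac{\gamma}{4nN},\qquad z\not\le2\omega .$$
Otherwise all small positive vectors would be at most $2\omega$. By the Krein–Šmulian theorem (see [1]), there is $M$ such that every $x\in X$ is a difference of two positive vectors of norm at most $M\|x\|$. We would then have $2\omega+x\ge0$ for all small $x$, and $\omega$ would be an interior point.

Separating $2\omega-z$ from $X_+$, we find a positive continuous functional $q$ with $q(z)=1$ and $q(\omega)<1/2$. Put $h=\min(1,q)$ and
$$\bar u_i(x)=u_i\big(x+\gamma h(x)\omega\big).$$
Since $h$ is concave, increasing and Lipschitz, $\bar u\in\mathscr M$. Moreover $|\bar u-u|_R\le L\gamma\|\omega\|$ for all $R$.

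For $0\le x\le\omega$ put $x'=(1-\gamma/4)x+z$. Then $h(x')=1$ and $h(x)<1/2$, so
$$x'+\gamma h(x')\omega\ge x+\gamma h(x)\omega+\frac\gamma4\,\omega .$$
By (2), $\bar u_i(x')\ge\bar u_i(x)+a\gamma/4$. The points $x$ and $x'$ range over a bounded set, because $X_+$ is normal. Hence every $u'$ in some neighborhood $V$ of $\bar u$ satisfies $u_i'(x')>u_i'(x)$ for all $i$ and all $x\in[0,\omega]$.

Suppose that $u'\in V$ has an exchange equilibrium $(p,x_1,\dots,x_n)$ with $\|p\|\le N$. Some consumer has $p(x_i)\ge1/n$, and then
$$p(x_i')\le p(x_i)-\frac{\gamma}{4n}+N\|z\|\le p(x_i).$$
So $x_i'$ is affordable and strictly preferred to $x_i$, a contradiction. Thus $V\cap\mathscr B_N=\emptyset$. By Proposition 2.1, and since $\gamma$ is arbitrary, $\mathscr B_N$ is nowhere dense. □

Corollary 3.1 follows from Theorems 3.2 and 3.3. By Kakutani's representation theorem, the positive cone of a Banach lattice has an interior point exactly when the lattice is isomorphic to some $C(T)$ with $T$ compact. This gives the characterization of these spaces stated in the introduction.
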